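\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\title{Rectified Flows and Optimal Transport without Smooth Potentials}
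\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies when a fixed point of rectified flow with a gradient constraint is an optimal coupling. The known criteria assume either that the learned potential is twice continuously differentiable or that the coupling is already monotone. Our first contribution is a criterion which needs neither. If the space-time density $\rho$ of the interpolation is continuous almost everywhere and $1/\rho$ is locally integrable, then being a fixed point, having zero loss and being optimal are equivalent. Nothing is assumed about the potential or the flow ODE, and the local Lipschitz continuity of the velocity is part of the conclusion. The exponent is sharp: the result fails if $1/\rho$ is only locally in $L^q$ for every $q<1$. For singular measures, we show that a continuous velocity and full support at a single time suffice. Our second contribution concerns small losses. We prove that couplings with vanishing loss approach optimal transport whenever their log-densities are equicontinuous.
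\end{abstract}

\section{Introduction}

Given two probability measures $\mu_0$ and $\mu_1$ on $\R^d$, quadratic optimal transport asks for a coupling $(X_0,X_1)$ of them with the smallest cost $\E[|X_1-X_0|^2]$. In the dynamic formulation of Benamou and Brenier \cite{BB2000}, the solution has two characteristic features: particles travel along straight lines at constant speed, and their velocity field is a gradient.

Rectified flows \cite{LGL2023}, also called flow matching \cite{LCBNL2023} or stochastic interpolants \cite{AV2023}, fit a velocity field to the segments joining $X_0$ and $X_1$. The flow of this field defines a new coupling. Liu \cite{L2022} proposed to admit only gradient fields in the fit. The fixed points of the resulting operator $\mathcal R_p$ have both features above, which suggests
\begin{equation}\label{eq:equiv}
(X_0,X_1)\text{ is a fixed point of }\mathcal R_p
\quad\Leftrightarrow\quad \text{its loss is zero}
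\quad\Leftrightarrow\quad \text{it is optimal}.
\end{equation}
Hertrich, Chambolle and Delon \cite{HCD2025} showed that \eqref{eq:equiv} is false in general. Their corrected statement \cite[Theorem 11]{HCD2025} requires a potential in $C^{2,1}(\R^d\times[0,1])$, a uniquely solvable flow ODE, and full support of all interpolated measures. They conjecture that less smoothness is enough. The question matters because the minimizer of the loss is in general only an $L^2$-limit of gradients, for which neither the Hessian nor the flow is defined.

\paragraph{Outline and Contributions}
We prove \eqref{eq:equiv} from assumptions on the interpolated measures alone. After recalling the weak form of $\mathcal R_p$ in Section~\ref{sec:backgrounds}, we obtain the following results.
\begin{itemize}
\item[-] In Section~\ref{sec:rough}, we show that \eqref{eq:equiv} holds if the interpolation has a density $\rho$ which is continuous almost everywhere and satisfies $1/\rho\in L^1_\loc$ (Theorem~\ref{thm:main}). Continuity can be dropped if the coupling is given by an almost everywhere differentiable map on an absolutely continuous source. Full support can be replaced by a convexity condition.
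\item[-] In Section~\ref{sec:continuous}, we allow singular measures. Then a continuous velocity and full support at one time suffice (Theorem~\ref{thm:continuous}). This contains \cite[Theorem 11]{HCD2025} and confirms the conjecture above.
\item[-] In Section~\ref{sec:counter}, we show that the exponent in $1/\rho\in L^1_\loc$ cannot be lowered, that absolute continuity is needed in Theorem~\ref{thm:main}, and that convexity cannot be replaced by connectedness.
\end{itemize}
In Section~\ref{sec:vanishing}, we pass from zero loss to vanishing loss and obtain a convergence criterion for the iterative rectification. Conclusions are drawn in Section~\ref{sec:conclusions}.

\paragraph{Related Work}
Zhang et al.\ \cite[Theorem 3.2]{ZHYL2026} prove that zero loss implies optimality for the costs $|x-y|^p$, assuming among other things a potential in $C^2((0,1)\times\R^d)$ and full support at all intermediate times. They remark that their proof extends as far as the required weak derivatives and chain rules are available. Wang et al.\ \cite{WXLZ2026} show convergence of the iterative rectification under local $C^{2+\alpha,1+\alpha}$ bounds on the potentials, uniform along the iteration, and an integrability condition.

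The closest result is due to Chambolle and Hertrich \cite[Theorem 16]{CH2026}, who combine $\mathcal R_p$ with minibatch optimal transport. They prove that a coupling of bounded densities with zero loss is optimal if it is $N$-cyclically monotone for some $N\geq2$ and if $1/\rho(t,\cdot)\in L^1_\loc(\R^d)$ for some $t$. The use of the reciprocal density in this problem goes back to them. Their monotonicity assumption, which is supplied by the minibatch step, makes the velocity Lipschitz continuous from the start. For $\mathcal R_p$ alone it is not available, and most of our work consists in proving this regularity.

Our proofs use several classical ideas. The key estimate combines Calder\'on--Zygmund theory \cite{S1993} with a splitting into slow and fast particles, in the spirit of Marcinkiewicz interpolation and of velocity averaging \cite{DLM1991}. We also use the polynomial form of Jacobians along straight lines, familiar from \cite{M1997}, the iteration of De Giorgi \cite{DG1957}, and a variant of a theorem of Calder\'on and Capri \cite{CC1984}. The passage from a Hamilton--Jacobi equation to Lipschitz velocities and optimality is standard, see, e.g., \cite{BB2007}.

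\section{Rectified Flows with Gradient Fields}\label{sec:backgrounds}

\paragraph{Notation}
All probability measures have finite second moments, and couplings are identified with their laws. For a coupling $(X_0,X_1)$, we set $V=X_1-X_0$ and $X_t=X_0+tV$. We write $\mu_t$ for the law of $X_t$ and $\mu=dt\otimes\mu_t$ for the corresponding measure on $(0,1)\times\R^d$. The optimal cost is denoted by $W_2^2(\mu_0,\mu_1)$. A coupling is optimal if and only if it is concentrated on a cyclically monotone set, in which case its support is cyclically monotone \cite[Section 6.1]{AGS2008}.

The operators $\nabla$, $\Div$ and $\curl$ act on the space variable. A field $u$ is \emph{curl-free} on an open set if it is locally Lebesgue integrable there and $\partial_iu_j=\partial_ju_i$ in the sense of distributions. Once a center $(t_0,x_0)$ is fixed, we write $U_R=(t_0-R,t_0+R)\times B_R(x_0)$.

\paragraph{Rectification}
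The flow matching loss is
$$
\mathcal L(w|X_0,X_1)=\int_0^1\E[|w_t(X_t)-V|^2]\,dt.
$$
Let $\mathrm T$ be the closure of $\{\nabla\varphi:\varphi\in C_c^\infty([0,1]\times\R^d)\}$ in $L^2(\mu)$, and set
$$
v^p=\argmin_{w\in\mathrm T}\mathcal L(w|X_0,X_1),\qquad \mathcal L_p(X_0,X_1)=\mathcal L(v^p|X_0,X_1).
$$
This is the weak solution from \cite[Proposition 8]{HCD2025}, where it is shown to agree with the minimizer among gradients whenever the latter exists. Since the flow ODE of $v^p$ may be ill-posed, we use the weak rectification of \cite{CH2026}.

\begin{definition}
We write $(Z_0,Z_1)\in\mathcal R_p(X_0,X_1)$ if $Z_0$ and $Z_1$ are the endpoints of a process with absolutely continuous paths such that $Z_t\sim\mu_t$ for all $t$ and $\dot Z_t=v^p_t(Z_t)$ for almost every $t$. We call $(X_0,X_1)$ a fixed point if $(X_0,X_1)\in\mathcal R_p(X_0,X_1)$.
\end{definition}

If the ODE is uniquely solvable, this is the usual rectification. The next lemma collects the known parts of \eqref{eq:equiv}, see \cite{CH2026,L2022}. We recall the short proof in Appendix~\ref{app:main}.

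\begin{lemma}\label{lem:energy}
The set $\mathcal R_p(X_0,X_1)$ is nonempty, and each of its elements satisfies
\begin{equation}\label{eq:energy}
\E[|Z_1-Z_0|^2]\leq\E[|X_1-X_0|^2]-\mathcal L_p(X_0,X_1).
\end{equation}
A coupling is a fixed point if and only if $\mathcal L_p(X_0,X_1)=0$, and this holds for every optimal coupling.
\end{lemma}

\section{Zero Loss and Optimal Transport}\label{sec:main}

It remains to decide when zero loss implies optimality. We first consider interpolations with a density and afterwards general measures.

\subsection{Rough Velocity Fields}\label{sec:rough}

Let $\Omega\subseteq(0,1)\times\R^d$ be open with slices $\Omega_t=\{x:(t,x)\in\Omega\}$. We use the following conditions.
\begin{itemize}
\item[(A1)] Almost surely, $(t,X_t)\in\Omega$ for all $t\in(0,1)$.
\item[(A2)] The measure $\mu$ has a Lebesgue density $\rho$, and $1/\rho\in L^1_\loc(\Omega)$.
\item[(A3)] Either $\Omega_t=\R^d$ for one $t$, or $\Omega_t$ is convex along a sequence of times tending to $0$ or to $1$.
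\end{itemize}
The main case is $\Omega=(0,1)\times\R^d$, where (A1) and (A3) are automatic.

\begin{theorem}[Equivalence for Rough Velocities]\label{thm:main}
Let $(X_0,X_1)$ fulfill (A1)--(A3) and at least one of the following conditions.
\begin{itemize}
\item[(a)] The density $\rho$ is continuous at almost every point of $\Omega$.
\item[(b)] For some $s\in[0,1]$, the measure $\mu_s$ is absolutely continuous and $V=a(X_s)$ for a Borel map $a$ which is approximately differentiable $\mu_s$-almost everywhere.
\end{itemize}
Then it holds
\begin{equation}\label{eq:main}
(X_0,X_1)\in\mathcal R_p(X_0,X_1)\quad\Leftrightarrow\quad\mathcal L_p(X_0,X_1)=0\quad\Leftrightarrow\quad(X_0,X_1)\text{ is optimal}.
\end{equation}
If these statements are true, then $v^p$ has a locally Lipschitz representative on $\Omega$.
\end{theorem}

In particular, \eqref{eq:main} holds whenever $\rho$ is positive and continuous on $(0,1)\times\R^d$. The theorem also admits densities which jump, are unbounded or have zeros. Condition (b) holds with $s=0$ if $\mu_0$ is absolutely continuous and $X_1$ is a piecewise smooth, Sobolev or BV function of $X_0$. Under (A2), it also holds for every monotone coupling, since $V$ is then a Lipschitz function of $X_s$ for $0<s<1$. Thus, under (A1)--(A3), a coupling is optimal if and only if it has zero loss and fulfills (b).

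For a smooth potential, one differentiates the identity $\nabla\varphi_t(X_t)=V$ in time to arrive at the Hamilton--Jacobi equation $\partial_t\varphi+\frac12|\nabla\varphi|^2=0$. Here the velocity is initially only in $L^1_\loc$, so we first have to produce a derivative. This is done by the next estimate, which is proven in Appendix~\ref{app:increments}.

\begin{proposition}[Increments of the Velocity]\label{prop:increments}
There are $\eps_0,C>0$, depending only on $d$, with the following property. Let $U_{2R}\subseteq(0,1)\times\R^d$, and assume that on $U_{2R}$ the measure $\mu$ has a density with $|\rho/c-1|\leq\eps_0$ for some constant $c>0$. Let $u\in L^2(\mu)$ be curl-free on $U_{2R}$ and set $M=1+\E[|V|^2]+\|u\|_{L^2(\mu)}^2$. Then, for all $|z|\leq R/4$,
$$
c\int_{U_R}|u_t(x+z)-u_t(x)|^2\,dx\,dt\leq C\Big(M\frac{|z|^2}{R^2}+\mathcal L(u|X_0,X_1)\Big).
$$
\end{proposition}

For zero loss, $u$ therefore has a full spatial derivative in $L^2$, although no modulus of continuity of $\rho$ is assumed. This reduces case (a) to case (b). However, a derivative almost everywhere does not exclude that the velocity jumps, or that trajectories focus, on a null set. Both effects occur in Section~\ref{sec:counter}. The next proposition shows that (A2) rules them out.

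\begin{proposition}[Removal of Singularities]\label{prop:rigidity}
Assume (A1), (A2) and (b). Let $u\in L^2(\mu)$ be curl-free on $\Omega$ with $\mathcal L(u|X_0,X_1)=0$. Then, the following holds true.
\begin{itemize}
\item[(i)] The field $u$ has a locally Lipschitz representative on $\Omega$, and almost everywhere
\begin{equation}\label{eq:hessian}
-\frac1{1-t}\Id\preceq\nabla u_t\preceq\frac1t\Id.
\end{equation}
\item[(ii)] If (A3) holds as well, then $(X_0,X_1)$ is optimal.
\end{itemize}
\end{proposition}

The proofs of Proposition~\ref{prop:rigidity} and Theorem~\ref{thm:main} are given in Appendix~\ref{app:main}.

\subsection{Continuous Velocity Fields}\label{sec:continuous}

For singular measures, full support does not suffice for \eqref{eq:main} without some assumption on the velocity, see \cite[Example 20]{HCD2025}. Continuity is enough. The proof is given in Appendix~\ref{app:main}.

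\begin{theorem}[Equivalence for Continuous Velocities]\label{thm:continuous}
Let $\supp\mu_s=\R^d$ for one $s\in[0,1]$. Assume that $v^p$ has a representative $v$ which is continuous on $((0,1)\cup\{s\})\times\R^d$, with $v_t=\nabla\varphi_t$ for $t\in(0,1)$. Then \eqref{eq:main} holds.
\end{theorem}

For instance, if $\mu_0$ is a standard Gaussian and the gradient of the potential is continuous on $[0,1)\times\R^d$, then no condition on the intermediate supports has to be checked.

\section{Counterexamples}\label{sec:counter}

We now examine (A1)--(A3). All examples are planar, and $e_1=(1,0)$. The proofs are given in Appendix~\ref{app:counter}.

\subsection{Degenerate Densities}

In \cite[Remark 12]{HCD2025}, two halves of a Gaussian are pulled apart. In the following variant they slide along each other, so that no gap opens.

\begin{proposition}\label{prop:exponent}
Let $X_0$ have a density proportional to $|x_2|e^{-|x|^2/2}$ and let $X_1=X_0+\sign((X_0)_2)e_1$. Then $\mu$ has a Lipschitz continuous density with $1/\rho\in L^q_\loc((0,1)\times\R^2)$ for all $0<q<1$. Moreover, $\mathcal L_p(X_0,X_1)=0$, but $(X_0,X_1)$ is not optimal.
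\end{proposition}

This coupling fulfills (A1), (A3), (a) and (b), so the exponent in (A2) is sharp. Next, we show that a lower bound on $\mu$ does not suffice without absolute continuity.

\begin{proposition}\label{prop:atom}
Let $X_0\sim\frac12\mathcal N(0,\Id)+\frac12\delta_0$ and $X_1=X_0+\one_{\{X_0=0\}}e_1$. Then $\mu_t\geq\frac12\mathcal N(0,\Id)$ for all $t$ and $\mathcal L_p(X_0,X_1)=0$, but $(X_0,X_1)$ is not optimal.
\end{proposition}

\begin{remark}\label{rem:focus}
The coupling $X_1=-X_0\sim\mathcal N(0,\Id)$ has zero loss and is not optimal \cite[Proposition 13]{HCD2025}. Its density is smooth and positive on $\Omega=\{t\neq\frac12\}$. Hence (A1) is needed for every $t$. Moreover, (A2) cannot be replaced by local integrability of $1/\rho(t,\cdot)$ for almost every $t$, whereas a single time suffices in the monotone setting of \cite{CH2026}.
\end{remark}

\subsection{Connected Supports}

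The counterexample in \cite[Proposition 10]{HCD2025} has disconnected supports. Connectedness does not restore \eqref{eq:main}, even for smooth potentials. Let $(r,\theta)$ be polar coordinates and $x^\perp=(-x_2,x_1)$.

\begin{proposition}\label{prop:connected}
Let $X_0$ be uniform on $D=\{1<r<2,\ |\theta|<7\pi/8\}$ and let $X_1=X_0+X_0^\perp/(2|X_0|^2)$. Then (A1), (A2), (a) and (b) hold for a set $\Omega$ whose slices are diffeomorphic to a disc. There is $\varphi\in C_c^\infty([0,1]\times\R^2)$ with $\mathcal L(\nabla\varphi|X_0,X_1)=0$, but $(X_0,X_1)$ is not optimal.
\end{proposition}

\section{Vanishing Loss}\label{sec:vanishing}

By \cite[Corollary 17]{HCD2025}, couplings with arbitrarily small loss can stay far from optimal. In that example, the densities concentrate at $t=\frac12$. Since Proposition~\ref{prop:increments} allows a positive loss, we can show that some degeneration of the densities is necessary. The proofs are given in Appendix~\ref{app:vanishing}.

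\begin{theorem}\label{thm:vanishing}
Let $(X_0^{(n)},X_1^{(n)})$ be couplings between $\mu_0$ and $\mu_1$ with $\mathcal L_p(X_0^{(n)},X_1^{(n)})\to0$. Assume that their interpolations have positive densities $\rho_n$ and that $(\log\rho_n)_n$ is equicontinuous at every point of $(0,1)\times\R^d$. Then every weak limit point is optimal and $\E[|X_1^{(n)}-X_0^{(n)}|^2]\to W_2^2(\mu_0,\mu_1)$.
\end{theorem}

This yields a convergence criterion which, unlike the one in \cite{WXLZ2026}, does not involve the potentials.

\begin{corollary}\label{cor:iteration}
Let $(X_0^{(n+1)},X_1^{(n+1)})\in\mathcal R_p(X_0^{(n)},X_1^{(n)})$ for all $n$. If the density assumption of Theorem~\ref{thm:vanishing} holds along a subsequence, then the costs of the whole sequence decrease to $W_2^2(\mu_0,\mu_1)$. If in addition the optimal coupling is unique, then the whole sequence converges weakly to it.
\end{corollary}

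\section{Conclusions}\label{sec:conclusions}

The relation between fixed points of $\mathcal R_p$ and optimal transport can be established without assuming a smooth potential. For almost everywhere continuous densities, local integrability of $1/\rho$ forces a fixed point to have a locally Lipschitz velocity and to be optimal. The counterexamples show how this fails when the density is too small or the support is not convex.

\paragraph{Limitations and Open Questions}
We do not know whether (A1)--(A3) imply \eqref{eq:main} without (a) or (b). By Theorem~\ref{thm:main}, a counterexample would need both a density which is discontinuous on a set of positive measure and a displacement which is not approximately differentiable almost everywhere. Corollary~\ref{cor:iteration} is conditional, as we do not prove that the iterates from a particular initial coupling have equicontinuous log-densities. Finally, we only treat the quadratic cost, for which the velocity itself is curl-free.

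\appendix

\section{Proof of Proposition~\ref{prop:increments}}\label{app:increments}

In this appendix, $C$ depends only on $d$. We write $Q_r=(-r,r)\times B_r(0)$ and
$$
\|f\|_{H^{-1}(B)}=\sup\{\langle f,\psi\rangle:\psi\in C_c^\infty(B),\ \|\nabla\psi\|_{L^2}\leq1\}.
$$
Let $\gamma$ be a finite measure on $\R^d\times\R^d$ with $\int|w|^2d\gamma(x,w)<\infty$. For a Borel function $g(w)$ of at most quadratic growth, define a measure $[g]$ on $\R\times\R^d$ by
$$
\int\psi\,d[g]=\iint\psi(t,x+tw)g(w)\,dt\,d\gamma(x,w).
$$
Then $\partial_t[g]+\Div[gw]=0$. On a set where $[1]$ has a density $\rho$, each $[g]$ has a density, which we denote by the same symbol. H\"older's inequality gives $|[g]|^q\leq\rho^{q-1}[|g|^q]$ there.

The next lemma states that particles on straight lines with almost constant density have an almost divergence-free momentum, however fast they are.

\begin{lemma}\label{lem:tube}
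Let $0<\eps\leq\frac12$ and assume that on $Q_3$ the measure $[1]$ has a density with $|\rho-1|\leq\eps$. Then $m=[w]$ satisfies
$$
\int_{-1}^1\|\Div m_t\|_{H^{-1}(B_1)}^2\,dt\leq C+C\eps^{2/9}\int_{Q_3}[|w|^2].
$$
\end{lemma}

\begin{proof}
For a vector field $f$ and a function $f_0$ on $Q_1$, let $P(f,f_0)=\nabla\psi$, where for each time $\Delta\psi=\Div f+f_0$ in $B_1$ with zero boundary values. The operator $P$ is bounded on $L^q(Q_1)$ for $1<q<\infty$ \cite[Chapter 7]{GM2012}, and its value depends only on $\Div f+f_0$. We have to estimate $\int_{Q_1}|F|^2$ for $F=P(m,0)$.

\emph{Step 1: A splitting for each speed $\lambda\geq1$.} Set
$$
\rho_\lambda=[\one_{|w|\leq\lambda}],\qquad m_\lambda=[w\one_{|w|\leq\lambda}],\qquad\Pi_\lambda=[w\otimes w\one_{|w|\leq\lambda}].
$$
In Steps 1 and 2 we use the time variable $\tau=\lambda t$ and keep the names of all functions and cylinders. This multiplies all integrals by the same factor. Since $\lambda\geq1$, the unit neighborhood of $Q_j$ in the variables $(\tau,x)$ lies in $Q_{j+1}$. The conservation laws read
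\begin{equation}\label{eq:moments}
\lambda\partial_\tau\rho_\lambda+\Div m_\lambda=0,\qquad\lambda\partial_\tau m_\lambda+\Div\Pi_\lambda=0.
\end{equation}
They imply
$$
(\partial_\tau^2+\Delta)\Div m_\lambda=-\lambda^{-1}\partial_\tau\Div\Div\Pi_\lambda-\lambda\partial_\tau\Delta\rho_\lambda.
$$
Let $G$ be the fundamental solution of $\partial_\tau^2+\Delta$, multiplied by a smooth cutoff which is supported in the unit ball and equals one near the origin. Then $(\partial_\tau^2+\Delta)G=\delta_0-k$, where $k$ is smooth and supported in the unit ball. Define
$$
\mathcal Af=(\partial_\tau\nabla G*f,\ \partial_\tau k*f),\qquad(\mathcal B\Pi)_i=\sum_j\partial_\tau\partial_jG*\Pi_{ij}.
$$
Convolution with a second derivative of $G$ is bounded on $L^q(\R^{1+d})$ for $1<q<\infty$, and from $L^\infty$ to $\mathrm{BMO}$ \cite[Chapters I and IV]{S1993}. Its values on $Q_2$ depend only on the data on $Q_3$. Moreover, $\mathcal A1=0$.

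We apply $f=G*(\partial_\tau^2+\Delta)f+k*f$ to $f=\Div m_\lambda$ and obtain
$$
P(m_\lambda,0)=-\lambda^{-1}P(\mathcal B\Pi_\lambda,0)-\lambda P\mathcal A\rho_\lambda.
$$
Hence $F=F_\lambda'+F_\lambda''$ with
$$
F_\lambda'=-\lambda P\mathcal A\rho,\qquad
F_\lambda''=P(m-m_\lambda-\lambda^{-1}\mathcal B\Pi_\lambda,0)+\lambda P\mathcal A(\rho-\rho_\lambda).
$$
Each of $|m-m_\lambda|$, $\lambda|\rho-\rho_\lambda|$ and $|\Pi_\lambda|/\lambda$ is at most $[\min(|w|,|w|^2/\lambda)]$. Therefore
\begin{equation}\label{eq:fast}
\int_{Q_1}|F_\lambda''|^{3/2}\leq C\int_{Q_3}\big[\min(|w|,|w|^2/\lambda)^{3/2}\big].
\end{equation}

\emph{Step 2: The term $F'_\lambda$.} Let $g=\mathcal A((\rho-1)\one_{Q_3})$, so that $g=\mathcal A\rho$ on $Q_2$. By \eqref{eq:moments}, we have on $Q_2$ that
$$
\lambda g=\lambda\mathcal A(\rho-\rho_\lambda)-(\nabla G*\Div m_\lambda,\ k*\Div m_\lambda).
$$
It follows that
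\begin{equation}\label{eq:L4}
\lambda^4\int_{Q_2}|g|^4\leq C\int_{Q_3}\big[\min(|w|,\lambda)^4\big].
\end{equation}
On the other hand, there is $C_0=C_0(d)$ such that $\|g\|_{\mathrm{BMO}}\leq C_0\eps$ and such that the mean of $|g|$ over any cube $W$ of diameter one is at most $C_0\eps$. The second bound follows from the $L^2$-estimate and the compact support of the kernels.

Apply the Calder\'on--Zygmund decomposition to $|g|$ on $W$ at height $C_0\eps$. Outside of the resulting cubes $W_j$, we have $|g|\leq C_0\eps$ almost everywhere. On each $W_j$, the mean of $|g|$ lies between $C_0\eps$ and $2^{d+1}C_0\eps$. The John--Nirenberg and Jensen inequalities thus give
$$
\int_{W_j}|g|^6\leq C\eps^6|W_j|\leq C\eps^2\int_{W_j}|g|^4.
$$
Hence $\int_W|g|^6\leq C\eps^2\int_W|g|^4$. We sum over those cubes of a grid which meet $Q_1$. They lie in $Q_2$, so \eqref{eq:L4} yields
\begin{equation}\label{eq:slow}
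\int_{Q_1}|F'_\lambda|^6\leq C\eps^2\lambda^2\int_{Q_3}\big[\min(|w|,\lambda)^4\big].
\end{equation}

\emph{Step 3: Integration over the levels.} We return to the variable $t$ and fix $N\geq1$. For $s\geq1$, Chebyshev's inequality with \eqref{eq:fast} and \eqref{eq:slow} at $\lambda=Ns$ gives
$$
s\,|\{|F|>2s\}|\leq C\int_{Q_3}\Big[\eps^2N^2s^{-3}\min(|w|,Ns)^4+s^{-1/2}\min\Big(|w|,\frac{|w|^2}{Ns}\Big)^{3/2}\Big].
$$
Splitting at $s=|w|/N$, we find that the two terms in the bracket have the integrals $\eps^2N^4|w|^2$ and $3N^{-1/2}|w|^2$ over $s\in(0,\infty)$. Consequently,
$$
\int_{Q_1}|F|^2\leq4|Q_1|+8\int_1^\infty s\,|\{|F|>2s\}|\,ds\leq C+C(\eps^2N^4+N^{-1/2})\int_{Q_3}[|w|^2].
$$
The choice $N=\eps^{-4/9}$ proves the claim.
\end{proof}

We apply the lemma in thin tubes around the trajectories and average over them.

\begin{proof}[Proof of Proposition~\ref{prop:increments}]
Write $\eps=\eps_0\leq\frac12$ and $L=\mathcal L(u|X_0,X_1)$. Balls without a specified center are centered at $x_0$. Fix $0<r\leq R/12$ and define, for $\alpha\in[R,3R/2]$,
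$$
f(\alpha)=c\sup_{|z|\leq3r}\int_{U_\alpha}|u_t(x+z)-u_t(x)|^2\,dx\,dt.
$$
Since $c\int_{U_{2R}}|u|^2\leq2M$, we have $f\leq8M$. We claim that for $R\leq\alpha<\beta\leq3R/2$ and $h=(\beta-\alpha)/12$,
\begin{equation}\label{eq:absorb}
f(\alpha)\leq C\eps^{2/9}f(\beta)+CM\frac{r^2}{h^2}+CL.
\end{equation}
Given this claim, choose $\eps_0$ such that $C\eps_0^{2/9}\leq\frac18$ and iterate along $\alpha_j=(3-2^{-j})R/2$. As $f$ is bounded, we obtain
$$
f(R)\leq C\sum_{j\geq0}8^{-j}\Big(4^jM\frac{r^2}{R^2}+L\Big),
$$
which is the assertion for $r=|z|/3$.

For $h\leq r$, the claim follows from $f\leq8M$. So let $r<h$, and set
$$
e(t,y)=r^{-d}\|\Div u_t\|^2_{H^{-1}(B_r(y))}.
$$

\emph{Step 1: The increments are controlled by $e$.} Let $\chi$ be a smooth cutoff which equals one on $B_{\alpha+3h}$, is supported in $B_{\alpha+4h}$ and satisfies $|\nabla\chi|\leq C/h$. Let $\|\cdot\|_*$ be the dual norm of $(r^{-2}\|\psi\|_{L^2}^2+\|\nabla\psi\|_{L^2}^2)^{1/2}$ on $\R^d$. For $|z|\leq3r$ we have $|e^{iz\cdot\xi}-1|^2\leq C|\xi|^2/(r^{-2}+|\xi|^2)$. Hence Plancherel's theorem gives, for almost every $t$,
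\begin{align*}
\int_{B_\alpha}|u_t(x+z)-u_t(x)|^2dx&\leq C\|\Div(\chi u_t)\|_*^2+C\|\curl(\chi u_t)\|_*^2\\
&\leq C\|\chi\Div u_t\|_*^2+C\frac{r^2}{h^2}\int_{B_{2R}}|u_t|^2.
\end{align*}
In the second line we used $\curl u_t=0$ and $\|\cdot\|_*\leq r\|\cdot\|_{L^2}$.

Fix $\kappa\in C_c^\infty(B_1(0))$ with integral one. For a test function $\psi$, let $\psi_y=\chi\psi\,\kappa((\cdot-y)/r)$. Then $\psi_y$ is supported in $B_r(y)$ and vanishes unless $y\in B_{\alpha+5h}$. Further,
$$
\chi\psi=r^{-d}\int\psi_y\,dy,\qquad r^{-d}\int\|\nabla\psi_y\|_{L^2}^2\,dy\leq C\big(r^{-2}\|\psi\|_{L^2}^2+\|\nabla\psi\|_{L^2}^2\big).
$$
The Cauchy--Schwarz inequality yields $\|\chi\Div u_t\|_*^2\leq C\int_{B_{\alpha+5h}}e(t,y)\,dy$. Thus
\begin{equation}\label{eq:f_by_e}
f(\alpha)\leq Cc\int_{U_{\alpha+5h}}e+CM\frac{r^2}{h^2}.
\end{equation}

\emph{Step 2: An estimate along one line.} Let $\ell(t)$ be a line with velocity $a\in\R^d$, and set $T=h/(1+|a|)$. Let $s$ satisfy $(s,\ell(s))\in U_{\alpha+6h}$. For $|t-s|<3T$, we then have $(t,\ell(t))\in U_{\alpha+9h}$ and $\{t\}\times B_{3r}(\ell(t))\subseteq U_\beta$.

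Denote by $m_a$, $q_a$ and $\sigma$ the densities on $U_{2R}$ of the measures $\psi\mapsto\E\int_0^1\psi(t,X_t)Y_t\,dt$ with $Y_t=V-a$, $Y_t=|V-a|^2$ and $Y_t=|V-u_t(X_t)|^2$, respectively. Then $\int\sigma\leq L$ and $|m_a-\rho(u-a)|^2\leq\rho\sigma$. Moreover,
\begin{equation}\label{eq:compare}
\frac{q_a}{c}\leq C\Big(|u-a|^2+\frac\sigma c\Big),\qquad\Big|\frac{m_a}c-(u-a)\Big|^2\leq C\Big(\eps^2|u-a|^2+\frac\sigma c\Big).
\end{equation}
Under the change of variables $t=s+Tt'$, $x=\ell(t)+rx'$, the trajectories become lines with velocities $T(V-a)/r$. Their law, divided by $cr^d$, induces the density $\rho/c$ on $Q_3$. We apply Lemma~\ref{lem:tube} to this measure, scale back and multiply by $r^2/T^2$. This gives
$$
\frac1{Tr^d}\int_{s-T}^{s+T}\Big\|\Div\frac{m_a}{c}\Big\|_{H^{-1}(B_r(\ell(t)))}^2dt\leq C\frac{r^2}{T^2}+\frac{C\eps^{2/9}}{Tr^d}\int_{s-3T}^{s+3T}\int_{B_{3r}(\ell(t))}\frac{q_a}c\,dx\,dt.
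$$
By \eqref{eq:compare} and the bound $\|\Div g\|_{H^{-1}}\leq\|g\|_{L^2}$, we obtain
$$
\frac1T\int_{s-T}^{s+T}e(t,\ell(t))\,dt\leq C\frac{r^2}{T^2}+\frac CT\int_{s-3T}^{s+3T}J(t,\ell(t),a)\,dt,
$$
where
$$
J(t,y,a)=r^{-d}\int_{B_{3r}(y)}\Big(\eps^{2/9}|u_t(x)-a|^2+\frac{\sigma(t,x)}c\Big)dx.
$$
If $(t,\ell(t))\in U_{\alpha+5h}$, then every $s\in(t-T,t+T)$ is admissible. Integrating over all admissible $s$ therefore yields
\begin{equation}\label{eq:line}
\int(e\one_{U_{\alpha+5h}})(t,\ell(t))\,dt\leq C\frac{r^2(1+|a|)^2}{h^2}+C\int J(t,\ell(t),a)\one_{U_{\alpha+9h}}(t,\ell(t))\,dt.
\end{equation}

\emph{Step 3: Averaging.} We insert $\ell(t)=X_t$ and $a=V$ in \eqref{eq:line} and take expectations. We use $c/2\leq\rho\leq3c/2$ and
$$
|u_t(x)-V|^2\leq2|u_t(x)-u_t(X_t)|^2+2|u_t(X_t)-V|^2
$$
to obtain
$$
c\int_{U_{\alpha+5h}}e\leq CM\frac{r^2}{h^2}+C\eps^{2/9}f(\beta)+CL.
$$
Together with \eqref{eq:f_by_e}, this proves \eqref{eq:absorb}.
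\end{proof}

\section{Remaining Proofs from Sections~\ref{sec:backgrounds} and \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The process $v^p_t(X_t)$ is the orthogonal projection of $V$ onto $\{w_t(X_t):w\in\mathrm T\}$ in $L^2(dt\otimes\mathbb P)$. Hence $\|v^p\|_{L^2(\mu)}^2=\E[|V|^2]-\mathcal L_p(X_0,X_1)$, and testing with gradients gives $\partial_t\mu_t+\Div(v_t^p\mu_t)=0$. By the superposition principle \cite[Theorem 8.2.1]{AGS2008}, a weakly continuous solution of this equation with velocity in $L^2(\mu)$ consists of the marginals of a random integral curve. So $\mathcal R_p(X_0,X_1)$ is nonempty. Jensen's inequality gives $\E[|Z_1-Z_0|^2]\leq\|v^p\|^2_{L^2(\mu)}$, which is \eqref{eq:energy}. In particular, fixed points and optimal couplings have zero loss. Conversely, for zero loss we can take $Z_t=X_t$.
\end{proof}

We use that Sobolev functions are approximately differentiable almost everywhere, with the weak derivative as approximate derivative \cite[Section 6.1]{EG1992}. The following partial converse is a variant of the result of \cite{CC1984}.

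\begin{lemma}\label{lem:CZ}
Let $B$ be a ball and let $u\in L^1(B;\R^d)$ be curl-free with $\Div u\in L^1(B)$. Assume that $u$ has an approximate Jacobian $H$ almost everywhere. Then $H$ is symmetric almost everywhere. If $H\in L^1(B)$, then $\nabla u=H$ in the sense of distributions.
\end{lemma}

\begin{proof}
Let $f=\one_B\Div u$ and let $\Gamma$ be the fundamental solution of $\Delta$ on $\R^d$. The field $u_0=u-\nabla\Gamma*f$ has neither divergence nor curl in $B$. So it is smooth, with a symmetric Jacobian.

The Calder\'on--Zygmund decomposition at height $\lambda$ gives $f=g+\sum_jf_j$ with $\|g\|_{L^2}^2\leq C\lambda\|f\|_{L^1}$. Here the $f_j$ have mean zero and are supported in disjoint cubes $W_j$, and
$$
\delta_\lambda:=\lambda\sum_j|W_j|+\sum_j\|f_j\|_{L^1}\leq3\int_{\bigcup_jW_j}|f|\to0\quad\text{as }\lambda\to\infty.
$$
If $W_j$ has center $x_j$ and side length $l_j$, then
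$$
|\nabla^i\Gamma*f_j(x)|\leq Cl_j|x-x_j|^{1-d-i}\|f_j\|_{L^1}\quad\text{for }x\notin2W_j,\ i=1,2.
$$
Choose smooth $\theta_j$ with values in $[0,1]$ which vanish on $2W_j$, equal one outside of $3W_j$ and satisfy $|\nabla\theta_j|\leq C/l_j$. Then $\|\nabla(\theta_j\nabla\Gamma*f_j)\|_{L^1}\leq C\|f_j\|_{L^1}$. We also have $\|\nabla\Gamma*f_j\|_{L^1(B)}\leq C_B\|f_j\|_{L^1}$ and $\|\nabla^2\Gamma*g\|_{L^2}\leq C\|g\|_{L^2}$. Hence
$$
u_\lambda=u_0+\nabla\Gamma*g+\sum_j\theta_j\,(\nabla\Gamma*f_j)
$$
belongs to $W^{1,1}_\loc(B)$ and converges to $u$ in $L^1(B)$.

Let $O_\lambda=\bigcup_j3W_j$, so that $|O_\lambda|\leq C\delta_\lambda/\lambda$. Almost everywhere outside of $O_\lambda$, we have $u_\lambda=u$ and therefore $\nabla u_\lambda=H$. Every term of $\nabla u_\lambda$ is symmetric there, which proves the first claim. For compact $K\subseteq B$, we have
$$
\int_{K\cap O_\lambda}|\nabla u_\lambda|\leq|O_\lambda|\sup_K|\nabla u_0|+C|O_\lambda|^{1/2}(\lambda\|f\|_{L^1})^{1/2}+C\delta_\lambda\to0.
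$$
If $H\in L^1(B)$, this shows $\nabla u_\lambda\to H$ in $L^1_\loc(B)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigidity}]
We fix a Borel representative of $u$.

\emph{Step 1: Change of variables.} By Whitney's theorem \cite[3.1.16]{F1969}, an almost everywhere approximately differentiable map agrees with a $C^1$ map outside of a set of arbitrarily small measure. So there are disjoint Borel sets $E_j$, whose union $E$ has full $\mu_s$-measure, and maps $a_j\in C^1(\R^d;\R^d)$ with $a=a_j$ on $E_j$. Set $A=\nabla a_j$ on $E_j$ and
$$
\Phi(t,x)=(t,x+(t-s)a(x)),\qquad p(t,x)=\det(\Id+(t-s)A(x)).
$$
After removing a $\mu_s$-null set, the density of $\mu_s$ is positive on $E$, and $\Phi((0,1)\times E)\subseteq\Omega$ by (A1). The polynomial $p(\cdot,x)$ is nonzero, and the loss vanishes. Hence
$$
\Sigma=\{(t,x)\in(0,1)\times E:p(t,x)\neq0,\ u(\Phi(t,x))=a(x)\}
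$$
has full Lebesgue measure in $(0,1)\times E$. The map $\Phi$ is injective on $\Sigma$, because $\Phi(t,x)=(t,y)$ implies $x=y-(t-s)u_t(y)$. Its image has full $\mu$-measure. As $\rho>0$ almost everywhere on $\Omega$, the image also has full Lebesgue measure in $\Omega$. The area formula now gives, for Borel $g\geq0$,
\begin{equation}\label{eq:area}
\int_\Omega g=\int_E\int_0^1g(\Phi(t,x))\,|p(t,x)|\,dt\,dx.
\end{equation}
Define $H$ on $\Phi(\Sigma)$ by
\begin{equation}\label{eq:H}
H(\Phi(t,x))=A(x)(\Id+(t-s)A(x))^{-1}.
\end{equation}
For almost every $t$, the inverse function theorem shows that almost all of $\Omega_t$ is covered by countably many measurable sets on which $u_t$ agrees with a local $C^1$ map $a_j\circ(\mathrm{id}+(t-s)a_j)^{-1}$. So $H(t,\cdot)$ is the approximate Jacobian of $u_t$ almost everywhere.

\emph{Step 2: A bound for the eigenvalues.} Let $\Lambda$ be the spectral radius of $H$. If $\eta_1,\dots,\eta_d\in\mathbb C$ are the eigenvalues of $H(\Phi(t,x))$, then $p(t+\tau,x)=p(t,x)\prod_i(1+\tau\eta_i)$. Normalizing each factor and using compactness, we find $C=C(d)$ such that
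$$
\prod_i(1+|\beta_i|)\leq C\int_{-1}^1\prod_i|1+\tau\beta_i|\,d\tau\quad\text{for all }\beta\in\mathbb C^d.
$$
With $\beta_i=T\eta_i$ for $T>0$, this gives
$$
\Lambda(\Phi(t,x))\,|p(t,x)|\leq\frac C{T^2}\int_{t-T}^{t+T}|p(t',x)|\,dt'.
$$
Let $K,K'\subseteq\Omega$ and $S\subseteq\R^d$ be Borel sets such that $(t+\tau,y+\tau w)\in K'$ whenever $(t,y)\in K$, $w\in S$ and $|\tau|\leq T$. We integrate over all $(t,x)$ with $\Phi(t,x)\in K$ and $a(x)\in S$, and use \eqref{eq:area} on both sides. The result is
\begin{equation}\label{eq:level}
\int_{K\cap\{u\in S\}}\Lambda\leq\frac CT\,|K'\cap\{u\in S\}|.
\end{equation}
In particular, let $K$ be compact with closed $h$-neighborhood $K'\subseteq\Omega$. We take $S=\{2^j\leq1+|w|<2^{j+1}\}$ and $T=2^{-j-1}h$ and sum over $j\geq0$. This yields $\int_K\Lambda\leq Ch^{-1}\int_{K'}(1+|u|)<\infty$.

\emph{Step 3: Weak derivatives.} Let $b\in C^1(\R^d)$ have compactly supported gradient and let $\psi\in C_c^\infty(\Omega)$. On $\Sigma$ we have $\partial_t|p|=|p|\,(\tr H)\circ\Phi$. So \eqref{eq:area} and integration by parts along each line give
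\begin{equation}\label{eq:renorm}
\int_\Omega b(u)(\partial_t\psi+u\cdot\nabla\psi)=\int_Eb(a(x))\int_0^1\partial_t(\psi\circ\Phi)\,|p|\,dt\,dx=-\int_\Omega\psi\,b(u)\tr H.
\end{equation}
For $b=1$ we obtain $\Div u=\tr H\in L^1_\loc(\Omega)$. By Lemma~\ref{lem:CZ}, applied to almost every time slice, $H$ is symmetric. Therefore $|H|\leq C\Lambda$ is locally integrable, and the lemma also gives $\nabla u=H$. We may now use the chain rule in space in \eqref{eq:renorm}, which shows
\begin{equation}\label{eq:transport}
\partial_t(b(u))=-u\cdot\nabla(b(u)).
\end{equation}
The right-hand side is bounded by a multiple of $|H|$. So $b(u)\in W^{1,1}_\loc(\Omega)$.

\emph{Step 4: Local boundedness.} Let $\overline{U_{3R}}\subseteq\Omega$, $|t_1-t_0|<R$ and $\lambda\geq1$. On $Q_2=(-2,2)\times B_2(0)$, consider
$$
\tilde u(\tau,\xi)=\lambda^{-1}u(t_1+R\tau/\lambda,\ x_0+R\xi).
$$
The relations \eqref{eq:level}, with $|\nabla u|$ in place of $\Lambda$, and \eqref{eq:transport} are invariant under this scaling. Set
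$$
r_n=1+2^{-n},\qquad k_n=2-2^{-n},\qquad Y_n=|Q_{r_n}\cap\{|\tilde u|>k_n\}|.
$$
Choose $b_n\in C^1(\R^d;[0,1])$ with $b_n(w)=0$ for $|w|\leq k_n$, $b_n(w)=1$ for $|w|\geq k_{n+1}$, and $|\nabla b_n|\leq C2^n$. We use \eqref{eq:transport}, and then \eqref{eq:level} with $S=\{k_n<|w|\leq2\}$ and $T=2^{-n-2}$. This gives
$$
\|b_n(\tilde u)\|_{W^{1,1}(Q_{r_{n+1}})}\leq Y_n+C2^n\int_{Q_{r_{n+1}}\cap\{\tilde u\in S\}}|\nabla\tilde u|\leq C4^nY_n.
$$
By the Sobolev inequality in dimension $d+1$, we get $Y_{n+1}\leq C(4^nY_n)^{1+1/d}$ with $C=C(d)$. If $CY_0^{1/d}\leq4^{-d-1}$, induction shows $Y_n\leq4^{-(d+1)n}Y_0$, so that $|\tilde u|\leq2$ almost everywhere on $Q_1$. Now
$$
Y_0\leq\frac\lambda{R^{d+1}}|U_{3R}\cap\{|u|>\lambda\}|\leq\frac1{R^{d+1}}\int_{U_{3R}\cap\{|u|>\lambda\}}|u|.
$$
This tends to zero as $\lambda\to\infty$, uniformly in $t_1$. Hence $|u|\leq2\lambda$ almost everywhere on $U_R$ for large $\lambda$.

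\emph{Step 5: Lipschitz continuity.} As $u$ is locally bounded, \eqref{eq:transport} and the symmetry of $H$ give $\partial_tu=-Hu=-\frac12\nabla|u|^2$. So on each cylinder $U$ with $\overline U\subseteq\Omega$ there is a Lipschitz function $\varphi$ with $\nabla\varphi=u$ and $\partial_t\varphi=-\frac12|u|^2$ almost everywhere. By Jensen's inequality, its mollifications satisfy $\partial_t\varphi^\delta+\frac12|\nabla\varphi^\delta|^2\leq0$. We integrate along segments and let $\delta\to0$ to obtain
\begin{equation}\label{eq:calibration}
\varphi(t',y')-\varphi(t,y)\leq\frac{|y'-y|^2}{2(t'-t)}\quad\text{for }(t,y),(t',y')\in U,\ t<t'.
\end{equation}
By Rademacher's theorem and \eqref{eq:area}, we have $\partial_t(\varphi\circ\Phi)=\frac12|a|^2$ almost everywhere on $\Phi^{-1}(U)$. So equality holds in \eqref{eq:calibration} along almost every trajectory.

Let $U'$ be a cylinder with $\overline{U'}\subseteq U$. Fix $\tau>0$ such that $(t\pm\tau,y\pm\tau u_t(y))\in U$ for almost all $(t,y)\in U'$. Comparing $(t,y+z)$ with these two points in \eqref{eq:calibration} gives
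$$
|\varphi(t,y+z)-\varphi(t,y)-u_t(y)\cdot z|\leq\frac{|z|^2}{2\tau}
$$
for almost all $(t,y)\in U'$ and all small $z$. Thus the second differences of $\varphi(t,\cdot)$ are bounded by $|z|^2/\tau$, and $H\in L^\infty(U')$. Since $\partial_tu=-Hu$, the field $u$ has a locally Lipschitz representative on $\Omega$.

By \eqref{eq:H}, the matrix $A(x)$ is symmetric for almost every $x\in E$. Each nonzero eigenvalue $\alpha$ of $A(x)$ gives the eigenvalue $1/(t-t_*)$ of $H(\Phi(t,x))$, where $t_*=s-1/\alpha$. The other eigenvalues are zero. The line $\Phi(\cdot,x)$ stays in $\Omega$, where $H$ is locally essentially bounded. Hence $t_*\notin(0,1)$ for almost every $x$, which proves \eqref{eq:hessian} and part (i).

\emph{Step 6: Optimality.} From now on, $u$ is the continuous representative. Then $\curl u_t=0$ and \eqref{eq:hessian} hold on $\Omega_t$ in the sense of distributions for every $t$. Moreover, the coupling is concentrated on a set $\mathcal S$ of pairs $(x_0,x_1)$ such that $x_t=(1-t)x_0+tx_1$ satisfies $x_t\in\Omega_t$ and $u_t(x_t)=x_1-x_0$ for all $t\in(0,1)$.

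If $\Omega_t$ is convex, then $u_t=\nabla\varphi_t$ on $\Omega_t$. By \eqref{eq:hessian}, the functions
$$
\psi_0=\tfrac12|\cdot|^2-t\varphi_t,\qquad\psi_1=\tfrac12|\cdot|^2+(1-t)\varphi_t
$$
are convex, and $\nabla\psi_i(x_t)=x_i$ on $\mathcal S$. So the pairs $(x_t,x_0)$ form a cyclically monotone set, and so do the pairs $(x_t,x_1)$. If this holds along $t\to0$ or $t\to1$, then $\mathcal S$ is cyclically monotone.

If instead $\Omega_t=\R^d$, then $\psi=t\psi_1$ and $\frac12|\cdot|^2-\psi=(1-t)\psi_0$ are convex on $\R^d$. Hence the convex conjugate has the form $\psi^*=\frac12|\cdot|^2+g$ with $g$ convex. From $\nabla\psi(x_t)=tx_1$ we get $(1-t)x_0=x_t-tx_1\in\partial g(tx_1)$. Again $\mathcal S$ is cyclically monotone. This proves part (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For compact $K\subseteq\Omega$, we have
$$
\int_K|w|\leq\Big(\int_K\frac1\rho\Big)^{1/2}\|w\|_{L^2(\mu)}.
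$$
So every element of $\mathrm T$ is curl-free on $\Omega$. By Lemma~\ref{lem:energy}, it suffices to show the following statement.
\begin{itemize}
\item[($*$)] If $u\in L^2(\mu)$ is curl-free on $\Omega$ and $\mathcal L(u|X_0,X_1)=0$, then $u$ has a locally Lipschitz representative and $(X_0,X_1)$ is optimal.
\end{itemize}
In case (b), this is Proposition~\ref{prop:rigidity}. In case (a), the density is positive and continuous at almost every point of $\Omega$. Each such point is the center of a cylinder $U_{2R}\subseteq\Omega$ to which Proposition~\ref{prop:increments} applies. The spatial difference quotients of $u$ are then bounded in $L^2(U_R)$, so $\nabla u\in L^2(U_R)$. Countably many of the $U_R$ cover almost all of $\Omega$. Hence, for almost every $s$, the map $u_s$ is approximately differentiable almost everywhere on $\Omega_s$. For almost every $s$, we also have $\mu_s=\rho(s,\cdot)\,dx$ and $V=u_s(X_s)$ almost surely. So (b) holds, and Proposition~\ref{prop:rigidity} applies again.
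\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
By Lemma~\ref{lem:energy}, we only have to show that zero loss implies optimality. By continuity, zero loss gives almost surely $v_t(X_t)=V$ for all $t\in(0,1)\cup\{s\}$. Let $F_t(x)=x+(t-s)v_s(x)$. Then $v_t\circ F_t=v_s$ holds $\mu_s$-almost everywhere and hence everywhere. So $F_t$ has the continuous left inverse $y\mapsto y-(t-s)v_t(y)$, and its image is closed. The image is also open by invariance of domain, so $F_t$ is onto. Consequently,
\begin{equation}\label{eq:straight}
v_t(x+(t-t_1)v_{t_1}(x))=v_{t_1}(x)\quad\text{for all }x\in\R^d\text{ and }t,t_1\in(0,1).
\end{equation}

Fix $(t_0,y_0)\in(0,1)\times\R^d$. Choose $\tau>0$ so small that $[t_0-\tau,t_0+\tau]\subseteq(0,1)$ and $2\tau|v_{t_1}|<1$ on $\overline{B_2(y_0)}$, where $t_1=t_0-\tau$. For $|t-t_0|<\tau$ and $|y-y_0|<1$, consider the local Hopf--Lax formula
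$$
\psi(t,y)=\min_{|x-y_0|\leq2}\Big\{\varphi_{t_1}(x)+\frac{|y-x|^2}{2(t-t_1)}\Big\}.
$$
On the boundary of the ball, the objective has a positive outer normal derivative. So every minimizer is interior and satisfies $y=x+(t-t_1)v_{t_1}(x)$. By \eqref{eq:straight}, it equals $y-(t-t_1)v_t(y)$ and is thus unique. The envelope theorem gives $\nabla\psi=v$ and $\partial_t\psi=-\frac12|v|^2$.

Hence the continuous field $(-\frac12|v|^2,v)$ is locally a space-time gradient. As $(0,1)\times\R^d$ is convex, it has a global $C^1$ potential. This potential satisfies \eqref{eq:calibration} on all of $(0,1)\times\R^d$, with equality along almost every trajectory. For any such trajectories $x^1,\dots,x^k$, with $x^{k+1}=x^1$, it follows that
$$
\sum_i|x^i_{t'}-x^i_t|^2\leq\sum_i|x^{i+1}_{t'}-x^i_t|^2\quad\text{for }0<t<t'<1.
$$
Letting $t\to0$ and $t'\to1$ gives cyclical monotonicity.
\end{proof}

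\section{Proofs from Section~\ref{sec:counter}}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
With the standard Gaussian density $g$ on $\R$, we have
$$
\rho(t,x)=\tfrac12|x_2|e^{-x_2^2/2}\,g(x_1-t\sign x_2).
$$
This gives the claims on $\rho$. For $n\geq2$, let $\theta_n$ be the odd function which equals $0$ on $[0,n^{-2}]$, $\log(n^2r)/\log n$ for $r\in[n^{-2},n^{-1}]$, and $1$ on $[n^{-1},\infty)$. Set $\varphi_n(x)=x_1\theta_n(x_2)$. This function is locally Lipschitz, and both $\varphi_n$ and $\nabla\varphi_n$ grow at most linearly. Cutting off and mollifying shows $\nabla\varphi_n\in\mathrm T$. Moreover,
$$
\mathcal L(\nabla\varphi_n|X_0,X_1)\leq\mathbb P\big(|(X_0)_2|\leq\tfrac1n\big)+\int_\R\theta_n'(r)^2|r|\,dr\leq\frac1{n^2}+\frac2{\log n}\to0.
$$
The support of the coupling contains $(0,e_1)$ and $(e_1,0)$, so it is not monotone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:atom}]
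We have $\mu_t=\frac12\mathcal N(0,\Id)+\frac12\delta_{te_1}$. Choose $\theta\in C_c^\infty(\R^2)$ with $\nabla\theta(0)=e_1$, and set $\varphi_n(t,x)=n^{-1}\theta(n(x-te_1))$. Its gradient equals $e_1$ at the atom, is uniformly bounded, and is supported in a ball of radius $O(1/n)$. So the loss is $O(n^{-2})$. The support of the coupling contains $(0,e_1)$ and $(e_1/2,e_1/2)$, so it is not monotone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
The function $\varphi_0=\theta/2$ is smooth near $\overline D$, with $\nabla\varphi_0(x)=x^\perp/(2|x|^2)$. The map $F_t=\mathrm{id}+t\nabla\varphi_0$ rotates the circle of radius $r$ and dilates it to the radius $(r^2+t^2/(4r^2))^{1/2}$. Its Jacobian determinant is $1-t^2/(4r^4)$. Where this is positive, the new radius increases strictly with $r$. Hence $(t,x)\mapsto(t,F_t(x))$ is a diffeomorphism near $[0,1]\times\overline D$. Let $\Omega$ be the image of $(0,1)\times D$. Then $\rho$ is smooth and positive on $\Omega$, and (A1), (A2), (a) and (b) hold.

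Define $\varphi_t\circ F_t=\varphi_0+\frac t2|\nabla\varphi_0|^2$. Differentiating gives $(\nabla F_t)^T\,\nabla\varphi_t\circ F_t=(\nabla F_t)^T\nabla\varphi_0$, so $\nabla\varphi_t\circ F_t=\nabla\varphi_0$. After multiplying by a cutoff which equals one near $\overline\Omega$, we obtain a potential in $C_c^\infty([0,1]\times\R^2)$ with zero loss.

Finally, let $x^1,\dots,x^8\in\overline D$ be the unit vectors with angles $-7\pi/8,-5\pi/8,\dots,7\pi/8$, and let $x^9=x^1$. Then
$$
\sum_{i=1}^8F_1(x^i)\cdot(x^{i+1}-x^i)=8\Big(\cos\frac\pi4-1+\frac12\sin\frac\pi4\Big)=6\sqrt2-8>0.
$$
So the support of the coupling is not cyclically monotone.
\end{proof}

\section{Proofs from Section~\ref{sec:vanishing}}\label{app:vanishing}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}]
The couplings between $\mu_0$ and $\mu_1$ form a weakly compact set with uniformly integrable second moments. In particular, the cost is continuous on this set. So we may assume that the sequence converges weakly to some $(X_0,X_1)$, and it suffices to show that this limit is optimal. Denote the minimizing fields by $v^n$ and their losses by $L_n$.

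By equicontinuity, the oscillation of $\log\rho_n$ on each compact subset of $(0,1)\times\R^d$ is bounded uniformly in $n$. Some compact set has $\rho_n$-mass in $[\frac12,1]$ for all $n$, so $\log\rho_n$ is locally uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $\rho_n$ converges locally uniformly to a positive continuous function $\rho$. This is the density of the limit interpolation $\mu$.

Since $\int|v^n|^2\rho_n\leq\E[|V^{(n)}|^2]$ is bounded, a further subsequence of $v^n$ converges weakly in $L^2_\loc$ to a curl-free field $u$. For $\zeta\in C_c((0,1)\times\R^d;\R^d)$, we have
$$
\int\rho_nv^n\cdot\zeta=\E\int_0^1V^{(n)}\cdot\zeta(t,X_t^{(n)})\,dt+O(L_n^{1/2}).
$$
Passing to the limit shows $u_t(X_t)=\E[V|X_t]$ for almost every $t$. In particular, $u\in L^2(\mu)$.

It remains to show that $u$ has zero loss. Around any given point, choose $U_{2R}$ so small that Proposition~\ref{prop:increments} applies to $\rho_n$ and $v^n$ for all large $n$, with $c=\rho(t_0,x_0)$. Let $0\leq\chi\in C_c(U_R)$, and let $\kappa_r\geq0$ be a mollifier supported in $B_r(0)$, where $r\leq R/4$. Denoting independent copies by primes, set
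$$
I_r(X_0,X_1)=\E\int_0^1\chi(t,X_t)\,\kappa_r(X_t-X'_t)\,|V-V'|^2\,dt.
$$
For the $n$-th coupling, we bound $|V-V'|^2$ by
$$
3|V-v^n_t(X_t)|^2+3|v^n_t(X_t)-v_t^n(X_t')|^2+3|v^n_t(X_t')-V'|^2.
$$
The outer terms contribute at most $CL_n$, as $\rho_n$ is uniformly bounded on $U_{2R}$. The middle term is controlled by Proposition~\ref{prop:increments}. Hence $I_r(X_0^{(n)},X_1^{(n)})\leq C(r^2+L_n)$, with $C$ independent of $r$ and $n$. The functional $I_r$ is weakly lower semicontinuous, so $I_r(X_0,X_1)\leq Cr^2$.

Conditionally on $X_t$ and on the independent copy, $V$ has the mean $u_t(X_t)$. Therefore
$$
\E\int_0^1\chi(t,X_t)\,(\kappa_r*\rho(t,\cdot))(X_t)\,|V-u_t(X_t)|^2\,dt\leq I_r(X_0,X_1)\leq Cr^2.
$$
The convolution is bounded from below on $U_R$, uniformly in $r$. Letting $r\to0$ and varying $\chi$ and the cylinder gives $\mathcal L(u|X_0,X_1)=0$. Now statement ($*$) from the proof of Theorem~\ref{thm:main} applies with $\Omega=(0,1)\times\R^d$ and shows that $(X_0,X_1)$ is optimal.
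\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iteration}]
By \eqref{eq:energy}, the costs are nonincreasing and the losses are summable. By Theorem~\ref{thm:vanishing}, the costs tend to $W_2^2(\mu_0,\mu_1)$ along the subsequence, and hence along the whole sequence. So every weak limit point is optimal. The last claim follows by compactness.
\end{proof}

\end{document}
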